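\documentclass[a4paper,10pt,oneside]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\doteq}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Vtest}{\mathcal{V}_{\mathsf{test}}}
\newcommand{\rf}[1]{\overline{#1}}
\newcommand{\nrm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{A Betting Approach for \\ Identity Testing of Reversible Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and elementary proof of the sample complexity bound of Wolfer and Watanabe for testing a reversible Markov chain against a reference from one trajectory. Our test bets that the chain will leave its current state the same way as it did last time. Its power follows from one conditional expectation and one bound on a matrix norm, with no embedding, no graph partitioning and no auxiliary tester. The argument needs fewer assumptions and gives a smaller bound.
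\end{abstract}

\section{Introduction}
\label{section:introduction}

A classical way to test whether independent observations are uniform is to count how often two of them coincide \cite{GR}. Known finite-sample identity testers for Markov chains are much more elaborate. They extract independent observations from the trajectory, and most of their analysis goes into showing that suitable states are visited often enough. We show that coincidences can be used on the trajectory itself, without any control on which states it visits.

\paragraph{Informal Markovian problem statement ---}
A transition matrix $\rf{P}$ on $d$ states is known. We watch one run of a chain whose transition matrix $P$ and starting point are unknown. From as short a run as possible, we must tell whether $P = \rf{P}$ or $K(P,\rf{P}) > \eps$, where $K$ is the contrast function \eqref{eq:contrast}.

\paragraph{Related work ---}
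Daskalakis, Dikkala and Gravin \cite{DDG} posed the problem for symmetric chains. They proved a lower bound $\Omega(d/\eps)$ and an upper bound that involves a hitting time. Cherapanamjeri and Bartlett \cite{CB} removed the hitting time and obtained $\tilde{\bigO}(d/\eps^4)$. They partition the states by means of a linear programming relaxation of sparsest cut, bound hitting and escape times of the parts by Cheeger-type inequalities, and call a tester for independent data. Fried and Wolfer \cite{FW} carried this method over to reversible chains, with the bound $\tilde{\bigO}(1/(\rf{\pi}_\star \eps^4))$, where $\rf{\pi}_\star$ is the smallest stationary probability of $\rf{P}$. Wolfer and Watanabe \cite{WW} gave a shorter derivation under additional assumptions, by embedding reversible chains into symmetric ones and then applying \cite{CB}. All the proofs of this bound that we know of thus rest on graph partitioning.

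Our ingredients have several precedents. Rejecting when a fair gambler becomes rich goes back to Ville \cite{Ville}. Tests of this kind were built from universal codes by Ryabko and Astola \cite{RA}, and from estimators of the transition matrix by Fields, Javidi and Shekhar \cite{FJS}; see also \cite{SSABK}. Martingales built from collisions of independent observations appear in \cite{BS}. Adding a small constant to all probabilities is a standard device, used for instance in \cite{DKW}. Finally, we use Kazakos's expression of a sum over paths as a matrix power \cite{Kazakos}. Bensimon, Kontorovich and Wolfer \cite{BKW} recently used that expression to estimate a chain with no mixing assumption, from a trajectory whose length scales with the number of edges, which can be $d^2$.

\paragraph{Contribution ---}
We prove a stronger form of \cite[Theorem~3.1]{WW} from first principles. The step that we believe to be new is Lemma~\ref{lemma:comparison}. It shows that a gambler who remembers only the latest exit from each state keeps up with a small power of a smoothed likelihood ratio, although this ratio depends on the unknown $P$.

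\section{Preliminaries}
\label{section:preliminaries}

The state space $\calX$ has $d$ elements. Vectors are rows, $\one$ is the all-ones vector, and $\mathbb{I}[\cdot]$ is an indicator. We write $\rho(\cdot)$ for the spectral radius, and $\nrm{\cdot}$ for the Euclidean norm and the associated operator norm. The operator norm is at most the Frobenius norm, and for a real symmetric matrix it equals the spectral radius.

We observe $X_0^n = (X_0,\dots,X_n)$. Throughout, $\PR$ and $\E$ refer to the chain with transition matrix $P$ and an arbitrary initial distribution $\mu$.

\paragraph{Irreducibility and reversibility ---}
An irreducible transition matrix $P$ has a unique stationary distribution $\pi$, and $\pi_\star \eqdef \min_x \pi(x)$ lies in $(0,1/d]$. The matrix is reversible if $\pi(x)P(x,x') = \pi(x')P(x',x)$ for all $x,x' \in \calX$.

\paragraph{Contrast function ---}
Following \cite{Kazakos,DDG}, we set
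\begin{equation}
\label{eq:contrast}
K(P,\rf{P}) \eqdef 1 - \rho(B_0), \qquad \text{where } B_0(x,x') \eqdef \sqrt{P(x,x')\rf{P}(x,x')}.
\end{equation}

\paragraph{Products of bets ---}
Let $Z_t \geq 0$ be a function of $X_0^{t+1}$, for $0 \leq t < n$. By successive conditioning,
\begin{equation}
\label{eq:product}
\E\left[Z_t \mid X_0^t\right] \leq 1 \text{ for all } t \quad \implies \quad \E\left[Z_0 Z_1 \cdots Z_{n-1}\right] \leq 1.
\end{equation}

\section{The identity testing problem}
\label{section:problem}

Fix an irreducible and reversible reference $\rf{P}$, with stationary distribution $\rf{\pi}$. Let $\Vtest$ be the set of transition matrices $P$ on $\calX$ such that
\begin{itemize}
\item[$(A.1)$] $P$ is irreducible and reversible;
\item[$(A.2)$] the stationary distribution of $P$ is $\rf{\pi}$.
\end{itemize}
In \cite{WW} it is also assumed that $P$ has the same support as $\rf{P}$ and that $\rf{\pi}$ is rational. We need neither assumption.

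\begin{theorem}
\label{theorem:main}
Let $\eps,\delta \in (0,1)$ and
\begin{equation}
\label{eq:length}
n \geq \frac{1}{\eps}\left( \frac{12 d}{\eps^2}\log\frac{1}{\delta} + d \log\frac{4d}{\eps^2} + \log\frac{1}{\rf{\pi}_\star} \right).
\end{equation}
There is a test $\phi \colon \calX^{n+1} \to \{0,1\}$ such that, for every $P \in \Vtest$ and every initial distribution,
\begin{align*}
P = \rf{P} &\implies \PR\left(\phi(X_0^n) = 1\right) \leq \delta, \\
K(P,\rf{P}) > \eps &\implies \PR\left(\phi(X_0^n) = 0\right) \leq \delta.
\end{align*}
\end{theorem}

The test thresholds the wealth $W$ of a gambler whose bets are fair under $\rf{P}$. In Section~\ref{section:betting} we compare $W$ with a smoothed likelihood ratio $R$. In Section~\ref{section:growth} we show that $R$ grows exponentially when the contrast is large. Section~\ref{section:proof} combines the two facts.

\begin{remark}
Since $d \leq 1/\rf{\pi}_\star$, a trajectory of length $\tilde{\bigO}(1/(\rf{\pi}_\star\eps^3))$ suffices. This implies the bound $\tilde{\bigO}(1/(\rf{\pi}_\star\eps^4))$ of \cite[Theorem~3.1]{WW}. The proof there scales with a common denominator $\Delta$ of the entries of $\rf{\pi}$, and regards $\Delta\rf{\pi}_\star$ as a constant. No such quantity enters \eqref{eq:length}.
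\end{remark}

\section{Betting on repeated transitions}
\label{section:betting}

\paragraph{The wealth ---}
Let $T$ be the set of times $t \in \{0,\dots,n-1\}$ at which the state $X_t$ has been visited before. For $t \in T$, put
\[
t^- \eqdef \max\{ s < t \colon X_s = X_t \}, \qquad Y_t \eqdef X_{t^- + 1}.
\]
Thus $Y_t$ is the state that followed the previous visit to $X_t$. The event $\{t \in T\}$ and the values $t^-$ and $Y_t$ are determined by $X_0^t$.

\begin{definition}
\label{definition:wealth}
For a stake $\lambda \in (0,1/2]$, the wealth is $W \eqdef \prod_{t \in T} w_t$, where
\[
w_t \eqdef \frac{1}{1+\lambda} \times
\begin{cases}
1 + \lambda/\rf{P}(X_t,Y_t) & \text{if } X_{t+1} = Y_t, \\
1 & \text{otherwise.}
\end{cases}
\]
\end{definition}

We use the conventions $\lambda/0 = \infty$ and $1/\infty = 0$, which matter only if $P$ allows a transition that $\rf{P}$ forbids. The wealth can be computed in one pass, by storing the latest exit from each state.

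\paragraph{The smoothed likelihood ratio ---}
For the analysis only, we define the almost surely positive variables
\[
r_t \eqdef \frac{P(X_t,X_{t+1})}{\rf{P}(X_t,X_{t+1}) + \lambda}, \qquad R \eqdef \prod_{t=0}^{n-1} r_t.
\]

\begin{lemma}
\label{lemma:comparison}
For every transition matrix $P$, we have $\E\left[R^\lambda / W\right] \leq \lambda^{-\lambda d}$.
\end{lemma}

\begin{proof}
For $t \in T$, Definition~\ref{definition:wealth} gives
\[
\frac{1}{w_t} = (1+\lambda)\left( 1 - \frac{\lambda\, \mathbb{I}[X_{t+1} = Y_t]}{\rf{P}(X_t,Y_t) + \lambda} \right).
\]
Given $X_0^t$, the indicator has mean $P(X_t,Y_t)$. Moreover, $(X_t,Y_t)$ is the transition made at time $t^-$. Hence
\[
\E\left[ 1/w_t \mid X_0^t \right] = (1+\lambda)(1 - \lambda r_{t^-}) \leq e^{\lambda(1 - r_{t^-})} \leq r_{t^-}^{-\lambda},
\]
by $1 + u \leq e^u$ and $\log r \leq r - 1$. As $r_{t^-}$ is determined by $X_0^t$, we can apply \eqref{eq:product} with $Z_t = r_{t^-}^\lambda / w_t$ for $t \in T$ and $Z_t = 1$ otherwise. We obtain
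\[
\E\left[ \frac{1}{W} \prod_{t \in T} r_{t^-}^{\lambda} \right] \leq 1.
\]
There are at most $d$ first visits, so $|T| \geq n - d$. Since $t \mapsto t^-$ is injective, the product $\prod_{t \in T} r_{t^-}$ consists of all but at most $d$ of the factors of $R$. Each missing factor is at most $1/\lambda$. Therefore $R \leq \lambda^{-d}\prod_{t \in T} r_{t^-}$, and the lemma follows.
\end{proof}

\section{Growth of the likelihood ratio}
\label{section:growth}

The next lemma is the only place where $(A.1)$ and $(A.2)$ are used.

\begin{lemma}
\label{lemma:growth}
For every $P \in \Vtest$,
\[
\E\left[R^{-1/2}\right] \leq \frac{1}{\sqrt{\rf{\pi}_\star}} \left( 1 - K(P,\rf{P}) + \sqrt{\lambda d} \right)^n.
\]
\end{lemma}

\begin{proof}
Let $B_\lambda(x,x') \eqdef \sqrt{P(x,x')(\rf{P}(x,x') + \lambda)}$, $D \eqdef \diag(\sqrt{\rf{\pi}})$ and $S_\lambda \eqdef D B_\lambda D^{-1}$. Summing over paths as in \cite{Kazakos},
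\begin{equation}
\label{eq:paths}
\E\left[R^{-1/2}\right] = \mu B_\lambda^n \one^\top = (\mu D^{-1})\, S_\lambda^n\, (\one D)^\top \leq \frac{\nrm{S_\lambda}^n}{\sqrt{\rf{\pi}_\star}},
\end{equation}
because $\nrm{\mu D^{-1}} \leq 1/\sqrt{\rf{\pi}_\star}$ and $\nrm{\one D} = 1$. By reversibility of $P$,
\[
S_\lambda(x,x') = \sqrt{P(x',x)\left(\rf{P}(x,x') + \lambda\right)}.
\]
Both chains are reversible with respect to $\rf{\pi}$, so $P(x',x)\rf{P}(x,x') = P(x,x')\rf{P}(x',x)$. The matrix $S_0$ is thus symmetric, and it is similar to $B_0$. Hence $\nrm{S_0} = \rho(B_0) = 1 - K(P,\rf{P})$. Finally,
\[
0 \leq S_\lambda(x,x') - S_0(x,x') \leq \sqrt{\lambda P(x',x)},
\]
so $S_\lambda - S_0$ has Frobenius norm at most $\sqrt{\lambda d}$. It follows that $\nrm{S_\lambda} \leq 1 - K(P,\rf{P}) + \sqrt{\lambda d}$.
\end{proof}

\section{Proof of Theorem~\ref{theorem:main}}
\label{section:proof}

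Take $\lambda = \eps^2/(4d)$ and $\phi \eqdef \mathbb{I}[W \geq 1/\delta]$.

\paragraph{Completeness case.}
Let $P = \rf{P}$. For $t \in T$, the transition $(X_t,Y_t)$ has already occurred, so $\rf{P}(X_t,Y_t) > 0$ almost surely. Definition~\ref{definition:wealth} then gives $\E[w_t \mid X_0^t] = 1$. By \eqref{eq:product}, $\E[W] \leq 1$, and by Markov's inequality, $\PR(W \geq 1/\delta) \leq \delta$.

\paragraph{Soundness case.}
Let $K(P,\rf{P}) > \eps$. Since $\sqrt{\lambda d} = \eps/2$, Lemma~\ref{lemma:growth} gives $\E[R^{-1/2}]^2 \leq e^{-n\eps}/\rf{\pi}_\star$. By the Cauchy--Schwarz inequality, Lemma~\ref{lemma:comparison} and Jensen's inequality (note that $2\lambda \leq 1$),
\[
\E\left[W^{-1/2}\right]^2
\leq \E\left[R^\lambda/W\right] \E\left[R^{-\lambda}\right]
\leq \lambda^{-\lambda d}\, \E\left[R^{-1/2}\right]^{2\lambda}
\leq \left( \frac{e^{-n\eps}}{\lambda^d\, \rf{\pi}_\star} \right)^{\lambda}
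\leq \delta^3,
\]
where the last step is a restatement of \eqref{eq:length}. By Markov's inequality,
\[
\PR(W < 1/\delta) \leq \delta^{-1/2}\,\E\left[W^{-1/2}\right] \leq \delta.
\]
This proves the theorem. \qed

\medskip

Two refinements, which the theorem does not need, come from modifying Lemma~\ref{lemma:growth}.

\begin{remark}[Quadratic dependence on $1/\eps$]
For $z \geq a \geq 0$ and $b \geq 0$, the inequalities $z(a+b) \leq z^2 + (a+b)^2/4$ and $za \geq a^2$ give $zb \leq (a+b)^2/4 + z^2 - a^2$. Given nonnegative unit vectors $u,v$, apply this with
\[
a = u(x)\sqrt{\rf{P}(x,x')}, \qquad z = u(x)\sqrt{\rf{P}(x,x') + \lambda}, \qquad b = v(x')\sqrt{P(x',x)}.
\]
Summing over $x,x'$ yields $u S_\lambda v^\top \leq (1 + u S_0 v^\top)/2 + \lambda d$. The norm of a nonnegative matrix is attained at nonnegative vectors, so $\nrm{S_\lambda} \leq 1 - K(P,\rf{P})/2 + \lambda d$. With the stake $\lambda = \eps/(4d)$, the proof above therefore works as soon as
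\[
n \geq \frac{2}{\eps}\left( \frac{12 d}{\eps}\log\frac{1}{\delta} + d\log\frac{4d}{\eps} + \log\frac{1}{\rf{\pi}_\star} \right).
\]
For symmetric chains, this exceeds the lower bound of \cite{DDG} by a factor $\tilde{\bigO}(1/\eps)$.
\end{remark}

\begin{remark}[Distinct stationary distributions]
Suppose that, in place of $(A.2)$, the stationary distribution $\pi$ of $P$ satisfies $1/C \leq \pi/\rf{\pi} \leq C$ entrywise, for a known $C \geq 1$. Take $D = \diag((\pi\rf{\pi})^{1/4})$. Then $S_0 = DB_0D^{-1}$ is still symmetric, as observed in \cite[proof of Lemma~5.2]{FW}, and
\[
\left(S_\lambda(x,x') - S_0(x,x')\right)^2 \leq \lambda P(x',x)\sqrt{\frac{\rf{\pi}(x)\pi(x')}{\pi(x)\rf{\pi}(x')}} \leq C\lambda P(x',x).
\]
In \eqref{eq:paths} we now have $\nrm{\mu D^{-1}}^2 \leq C/\rf{\pi}_\star$ and $\nrm{\one D} \leq 1$. Hence Theorem~\ref{theorem:main} remains true after replacing $d$ by $Cd$ and $\rf{\pi}_\star$ by $\rf{\pi}_\star/C$ in the stake and in \eqref{eq:length}. The case $C = 2$ covers \cite[Theorem~3.1]{FW}, which assumes $\nrm{\pi/\rf{\pi} - \one}_\infty \leq \eps/2$.
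\end{remark}

\end{document}
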